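# A short proof of strong convergence, and a counterexample to weak convergence, for a hybrid iteration with infinitely many nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $T_1,T_2,\dots$ be nonexpansive self-mappings, with a common fixed point, of a closed convex subset of a real uniformly convex Banach space. Deng (2012) studied a Mann iteration that uses them in the order $1;\,1,2;\,1,2,3;\dots$, with weights bounded away from $0$ and $1$ and a Lipschitzian perturbation with summable coefficients. He stated a strong convergence theorem under a condition of Senter–Dotson type and a weak convergence theorem under Opial's condition. We prove the strong convergence theorem in full, using one nonincreasing sequence and the definition of uniform convexity. We show that the weak convergence theorem is false, even for linear isometries of $\ell^2$. Under its hypotheses we prove instead that the iterates at the beginnings of the blocks $1,\dots,k$ converge weakly to a common fixed point.

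**Mathematics Subject Classification:** 47H09; 47J25.

## 1 Introduction

Throughout, $E$ is a real uniformly convex Banach space and $K\subset E$ is nonempty, closed and convex. A mapping $A:K\to E$ is *$L$-Lipschitzian* if $\|Ax-Ay\|\le L\|x-y\|$ on $K$, and *nonexpansive* if this holds with $L=1$. Given nonexpansive mappings $T_i:K\to K$ ($i\ge1$), write $F$ for their set of common fixed points. For a sequence of indices $\sigma(n)\ge1$, put $T_n^*=T_{\sigma(n)}$. The hybrid iteration is

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)\bigl(T_n^*x_n-\lambda_{n+1}\mu A(T_n^*x_n)\bigr),\qquad n\ge1. \tag{1.1}$$

Our standing hypotheses are the following.

**(H)** $F\neq\emptyset$; $A$ is $L$-Lipschitzian; $\mu>0$; $\alpha_n\in[a,1-a]$ for some $a>0$; $\lambda_n\in[0,1)$ and $\sum\lambda_n<\infty$; and $\{x_n\}$ is a sequence in $K$ satisfying (1.1).

That the iterates lie in $K$ is needed for (1.1) to make sense. It is automatic when $K=E$ and is tacitly assumed in [1].

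For one mapping, the scheme is due to Wang [2] in Hilbert spaces and was carried over to Banach spaces by Osilike et al. [3]. Wang et al. [4] treated finitely many mappings in cyclic order. In 2012, Deng [1] considered infinitely many mappings in the *triangular order*, whose $k$th block is $1,2,\dots,k$. His formula for this order simplifies to

$$\sigma\bigl(k(k-1)/2+i\bigr)=i,\qquad 1\le i\le k. \tag{1.2}$$

He stated two convergence results.

**Theorem 1.1** ([1, Theorem 3.2]). *Assume* (H) *and* (1.2). *Let $f:[0,\infty)\to[0,\infty)$ be nondecreasing, with $f(0)=0$ and $f(r)>0$ for $r>0$. If some index $i_0$ satisfies $f(d(x_n,F))\le\|x_n-T_{i_0}x_n\|$ for all $n$, then $\{x_n\}$ converges in norm to a point of $F$.*

**Assertion 1.2** ([1, Theorem 3.3]). *Assume* (H) *and* (1.2). *If $E$ satisfies Opial's condition, then $\{x_n\}$ converges weakly to a point of $F$.*

In [1], both are deduced from the claim

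$$\lim_{n\to\infty}\|x_n-T_ix_n\|=0\qquad\text{for every }i. \tag{1.3}$$

The argument for (1.3) uses a lemma on recursive inequalities, Schu's lemma [5], and a chain of estimates with shifted indices. Its last estimate, (3.17) of [1], covers only those $n$ with $\sigma(n)=i$, and the gaps between these $n$ are unbounded.

In this article we prove Theorem 1.1 without either lemma, without shifting indices, and without (1.3). The complete proof consists of Lemma 3.1 and Theorem 3.2. Assertion 1.2 cannot be proved as stated: Example 3.5 refutes both it and (1.3). Theorem 3.3 gives a valid replacement. We know of no earlier correction of [1].

The ingredients of our positive results are classical. The condition involving $f$ comes from Senter and Dotson [6]. The direct use of the modulus of convexity goes back to Groetsch [7], and absorbing summable errors is standard for quasi-Fejér sequences [8]. That a subsequence of approximate solutions suffices for the Cauchy argument is also known; the closest general statement we know, for Fejér monotone sequences, is [9, Theorem 4.1]. To our recollection, Deng's later work on other schemes, such as [10], also follows each mapping along the times at which it is used. Our contributions are the reduction of Theorem 1.1 to these few elementary steps, the counterexample, and the corrected weak statement.

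## 2 Preliminaries

Uniform convexity of $E$ means that for each $t>0$ there is $\delta(t)>0$ such that, for all $\rho>0$,

$$\|u\|\le\rho,\quad\|v\|\le\rho,\quad\|u-v\|\ge t\rho\quad\Longrightarrow\quad\|u+v\|\le2(1-\delta(t))\rho. \tag{2.1}$$

The set $F$ is closed because the $T_i$ are continuous. The proof of Theorem 1.1 needs nothing further.

The space $E$ satisfies *Opial's condition* [11] if, whenever $w_k\rightharpoonup p$ and $p'\ne p$,

$$\limsup_{k\to\infty}\|w_k-p\|<\limsup_{k\to\infty}\|w_k-p'\|. \tag{2.2}$$

Hilbert spaces satisfy it, as one sees by expanding $\|w_k-p'\|^2$. In Theorem 3.3 we also use two textbook facts: bounded sequences in a uniformly convex Banach space have weakly convergent subsequences, and closed convex sets are weakly closed.

## 3 Main results

Denote the unperturbed step, its error, and the sum of the remaining errors by

$$y_n=\alpha_nx_n+(1-\alpha_n)T_n^*x_n,\qquad \varepsilon_n=\|x_{n+1}-y_n\|,\qquad r_n=\sum_{j\ge n}\varepsilon_j .$$

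**Lemma 3.1.** *Assume* (H), *with $\sigma$ arbitrary. Then*

1. *$r_n\to0$, and for each $q\in F$ the sequence $s_n=\|x_n-q\|+r_n$ is nonincreasing;*
2. *$\|x_n-T_n^*x_n\|\to0$.*

*Proof.* Fix $q\in F$ and put $u_n=x_n-q$, $v_n=T_n^*x_n-q$. Then $\|v_n\|\le\|u_n\|$, and so $\|y_n-q\|\le\|u_n\|$.

(1) With $C=\mu(L+\|Aq\|)$ we have $\varepsilon_n\le C\lambda_{n+1}(1+\|u_n\|)$. Hence

$$1+\|u_{n+1}\|\le(1+C\lambda_{n+1})(1+\|u_n\|).$$

It follows that $1+\|u_n\|\le M:=(1+\|u_1\|)\exp(C\sum\lambda_j)$. Thus $\varepsilon_n\le CM\lambda_{n+1}$ is summable, and

$$s_n-s_{n+1}=\|u_n\|-\|u_{n+1}\|+\varepsilon_n\ge\|u_n\|-\|y_n-q\|\ge0. \tag{3.1}$$

(2) Let $c>0$ and $\delta=\delta(c/M)$. Suppose that $\|u_n-v_n\|\ge c$, so that $c/2\le\|u_n\|\le M$. Write

$$y_n-q=(\alpha_n-a)u_n+(1-\alpha_n-a)v_n+a(u_n+v_n).$$

Applying (2.1) with $\rho=\|u_n\|$ to the last term gives

$$\|y_n-q\|\le(1-2a\delta)\|u_n\|\le\|u_n\|-ac\delta .$$

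By (3.1), $s_n-s_{n+1}\ge ac\delta$. Since $\{s_n\}$ is nonnegative and nonincreasing, this happens for only finitely many $n$. ∎

**Theorem 3.2.** *Assume* (H), *with $\sigma$ arbitrary, and let $f$ be as in Theorem 1.1. Suppose that*

$$f(d(x_n,F))\le\|x_n-T_n^*x_n\| \tag{3.2}$$

*for all $n$ in an infinite set $J$. Then $\{x_n\}$ converges in norm to a point of $F$. In particular, Theorem 1.1 holds.*

*Proof.* By Lemma 3.1(2), $f(d(x_n,F))\to0$ along $J$. Since $f$ is nondecreasing and positive on $(0,\infty)$, also $d(x_n,F)\to0$ along $J$.

For $m\ge n$ and $q\in F$, Lemma 3.1(1) gives $\|x_m-q\|\le\|x_n-q\|+r_n$. Using the triangle inequality and taking the infimum over $q$, we get

$$\sup_{m\ge n}\|x_m-x_n\|\le2d(x_n,F)+r_n .$$

The right side tends to $0$ along $J$, so $\{x_n\}$ is a Cauchy sequence. Its limit is at distance $0$ from the closed set $F$ and therefore belongs to it.

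Under the hypotheses of Theorem 1.1, (3.2) holds on $J=\{n:\sigma(n)=i_0\}$, which is infinite by (1.2). ∎

We turn to weak convergence, where we follow the method of Opial [11].

**Theorem 3.3.** *Assume* (H) *and let $E$ satisfy Opial's condition. Let $n_1<n_2<\cdots$ be such that for each $i\ge1$ there is an integer $b_i\ge 0$ with*

$$i\in\{\sigma(n_k),\sigma(n_k+1),\dots,\sigma(n_k+b_i)\}\quad\text{for all large }k. \tag{3.3}$$

*Then $\{x_{n_k}\}$ converges weakly to a point of $F$. In particular, for the order* (1.2), *this holds with $n_k=k(k-1)/2+1$.*

*Proof.* By Lemma 3.1, $\|x_{n+1}-x_n\|\le\|x_n-T_n^*x_n\|+\varepsilon_n\to0$. Put $w_k=x_{n_k}$ and fix $i$. For large $k$, choose $l_k\in[n_k,n_k+b_i]$ with $\sigma(l_k)=i$. Then

$$\|w_k-T_iw_k\|\le2\|w_k-x_{l_k}\|+\|x_{l_k}-T_{l_k}^*x_{l_k}\|\to0 .$$

Let $p$ be the weak limit of a subsequence of the bounded sequence $\{w_k\}$. Then $p\in K$, and along that subsequence

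$$\limsup\|w_k-T_ip\|=\limsup\|T_iw_k-T_ip\|\le\limsup\|w_k-p\| .$$

By (2.2), $T_ip=p$. As $i$ was arbitrary, $p\in F$.

Suppose that $p'\neq p$ is another weak subsequential limit. Both points lie in $F$, so $\lim\|x_n-p\|$ and $\lim\|x_n-p'\|$ exist by Lemma 3.1(1). By (2.2), each of these limits is smaller than the other, which is impossible. Hence $w_k\rightharpoonup p$.

For the order (1.2) and $n_k=k(k-1)/2+1$, condition (3.3) holds with $b_i=i-1$. ∎

**Remark 3.4.** Under the hypotheses of Theorem 3.3, the whole sequence converges in the following two cases.

(1) If $K$ is compact or $\dim E<\infty$, then $x_{n_k}\to p$ in norm. Since $\lim\|x_n-p\|$ exists, $x_n\to p$. The conclusion of the one-dimensional example in [1] is therefore correct.

(2) If every index recurs with bounded gaps, where the bound may depend on the index, we can take $n_k=k$. Then $\{x_n\}$ converges weakly to a point of $F$. Such orders go back to Browder [12]. A familiar one is $\sigma(2^{i-1}(2l-1))=i$ for $i,l\ge1$; see [13, Example 2.36] and [14, Example 3.1] for its use in Hilbert spaces.

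Divergence under a specially chosen order that repeats every index is known; see the example of Combettes discussed in [15, Section 2.1]. In the next example the order is prescribed by (1.2). It borrows the device of moving along an orthonormal sequence by small angles, used by Hundal [16] and by Kopecká and Paszkiewicz [17] to defeat norm convergence.

**Example 3.5.** *Let $E=K=\ell^2$, with orthonormal basis $e_0,e_1,\dots$. Take the order* (1.2), *$x_1=e_1$, $\alpha_n=1/2$, $A=0$, $\mu=1$ and $\lambda_n=2^{-n}$. There are linear isometries $T_i$ for which $\{x_n\}$ does not converge weakly and $\|x_n-T_1x_n\|\not\to0$.*

Here $0\in F$, so all the hypotheses of Assertion 1.2 are satisfied.

*Proof.* By a *rotation* of angle $\theta$ we mean a linear map $R$ that rotates a two-dimensional subspace through $\theta$ and fixes its orthogonal complement. The operator $(R+R^{-1})/2$ equals $\cos\theta\cdot I$ on that plane and $I$ on the complement. Hence, for $\|z\|=1$,

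$$\bigl\|\tfrac12(I+R^2)z-Rz\bigr\|\le1-\cos\theta\le\theta^2/2 . \tag{3.4}$$

The left side is $0$ if $Rz=z$. We shall take $T_i=R_i^2$ for suitable rotations $R_i$ and compare $x_n$ with the unit vectors

$$z_1=e_1,\qquad z_{n+1}=R_{\sigma(n)}z_n .$$

*Step 1: the rotations.* For $j\ge1$ put $m_j=2^{j+10}$ and $V_j=\operatorname{span}\{e_{2j-1},e_{2j},e_{2j+1}\}$.

Let $Q_j$ be the rotation of $\operatorname{span}\{e_{2j},e_0\}$ of angle $\pi/(2m_j^3)$, directed from $e_{2j}$ towards $e_0$. Then

$$Q_j^{m_j^3}e_{2j}=e_0,\qquad Q_j^{4m_j^3}=I .$$

The cyclic permutation $e_{2j-1}\mapsto e_{2j}\mapsto e_{2j+1}\mapsto e_{2j-1}$ is a rotation of angle $2\pi/3$ in a plane contained in $V_j$. Let $G_j$ be the rotation of angle $2\pi/(3m_j^2)$ in the same plane and direction. Then

$$G_j^{m_j^2}e_{2j-1}=e_{2j},\qquad G_j^{2m_j^2}e_{2j-1}=e_{2j+1}.$$

Let $R_1,R_2,\dots$ be the concatenation of the lists $W_1,W_2,\dots$, where

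$$W_j=\bigl(\underbrace{Q_j,\dots,Q_j}_{4m_j^3},\ G_j,\ \underbrace{I,\dots,I}_{2m_j^2-1},\ G_j^{-1}\bigr).$$

The length of $W_j$ is $N_j=4m_j^3+2m_j^2+1\le5m_j^3$. Applying all its entries in turn gives the identity.

*Step 2: the sequence $\{z_n\}$.* Block $k$ applies $R_1,\dots,R_k$ to its initial vector $h_k:=z_{k(k-1)/2+1}$. Say that block $k$ belongs to *stage $j$* if position $k$ of the concatenation lies in $W_j$. Thus stage $j$ has $N_j$ blocks.

Complete lists act as the identity, so every list reached during block $k$ is entered with the vector $h_k$. Moreover, the net effect of a block of stage $j$ is that of an initial segment of $W_j$. Stage $1$ begins at $e_1$. If stage $j$ begins at $e_{2j-1}$, it runs as follows.

- Each of its first $4m_j^3$ blocks acts as a power of $Q_j$, and so begins and ends at $e_{2j-1}$.
- Each of the next $2m_j^2$ blocks, which we call *middle blocks*, acts as $G_j$. Their initial vectors are $G_j^se_{2j-1}$ for $0\le s<2m_j^2$.
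- The last block acts as the identity, and begins and ends at $e_{2j+1}$.

By induction, this describes every stage. In particular, $h_k\in V_j$ throughout stage $j$, so $h_k\perp e_0$ for all $k$. On the other hand, the middle block with $s=m_j^2$ enters $W_j$ with the vector $e_{2j}$ and reaches $e_0$ after $m_j^3$ further steps. Therefore

$$\langle z_n,e_0\rangle=0\ \text{ infinitely often},\qquad \langle z_n,e_0\rangle=1\ \text{ infinitely often}. \tag{3.5}$$

*Step 3: comparison with $\{x_n\}$.* Call step $n$ *active* if $z_{n+1}\ne z_n$. We have $x_{n+1}=\frac12(I+R_{\sigma(n)}^2)x_n$, and this operator has norm at most $1$. By (3.4), $\|x_n-z_n\|$ grows by at most $\theta^2/2$ at an active step of angle $\theta$, and does not grow at any other step. We count the active steps coming from $W_j$.

Outside the middle blocks of stage $j$, the vector $h_k$ is orthogonal to both $e_0$ and $e_{2j}$, so $Q_j$ fixes it. The copies of $Q_j$ therefore account for at most $2m_j^2\cdot4m_j^3=8m_j^5$ active steps.

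The entries $G_j^{\pm1}$ are not used before stage $j$. From stage $j+2$ on, $h_k$ is orthogonal to $e_0$ and to $V_j$, so every entry of $W_j$ fixes it. These two entries therefore account for at most $2(N_j+N_{j+1})\le90m_j^3$ active steps.

Consequently, for every $n$,

$$\|x_n-z_n\|\le\sum_{j\ge1}\Bigl(8m_j^5\cdot\frac{\pi^2}{8m_j^6}+90m_j^3\cdot\frac{2\pi^2}{9m_j^4}\Bigr)=\sum_{j\ge1}\frac{21\pi^2}{m_j}=\frac{21\pi^2}{1024}<\frac14 .$$

By (3.5), $\langle x_n,e_0\rangle<1/4$ infinitely often and $\langle x_n,e_0\rangle>3/4$ infinitely often. Hence $\{x_n\}$ has no weak limit.

Finally, $T_1=Q_1^2$ rotates a plane containing $e_0$ through the angle $2\theta_1$, where $\theta_1=\pi/(2m_1^3)$. Thus

$$\|x_n-T_1x_n\|\ge2\sin\theta_1\,|\langle x_n,e_0\rangle|>\tfrac32\sin\theta_1>0$$

for infinitely many $n$, and (1.3) fails as well. ∎
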